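# Filter Instability under Direct Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the optimal filter of a spatially extended system forgets its initial condition whenever the system does. Rebeschini and van Handel showed that a symmetry of the observations can prevent this. They conjectured that forgetting is inherited in the simplest model without such symmetries: binary nearest-neighbour dynamics on $\mathbb Z$, with every spin observed through independent sign flips. We disprove the conjecture in exactly this setting. Our signal converges to a unique invariant measure from every initial state. Yet for all flip probabilities in an interval $(p_0,1/2)$, neither the filter nor the predictive state forgets the initial condition. We reduce the question to the prediction of one bit, and tensor link functions extend the reduction to the predictive state. A hierarchy of masked encodings defines a bit that the observations never reveal, but that can be recovered once the arbitrarily remote past is added.

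## 1 Introduction

The optimal filter is the conditional law of a hidden Markov state given past observations. It is called stable if knowledge of the initial state eventually stops mattering. Stability underlies time-uniform approximation of filters, and it is well understood when the observations are finite-dimensional. Much less is known when every site of an infinite lattice is observed at every time.

Two mechanisms give stability in finite dimension: ergodicity of the signal and observability. Rebeschini and van Handel [2] showed that the first fails on a lattice, using observations that are invariant under a global spin flip. They proposed that such symmetries are the only obstruction. Their Conjecture 4.1 is the simplest instance of this principle.

To cover the predictive state as well, we use the treatment of partial observation by Cheng, Chen, Varga and Hu [1]. If the observation operator has a left inverse, a latent functional can be replaced by a *link function* on a tensor product of observation features and evaluated on the predictive state. Direct noisy observation has this property on every finite set of sites. In these terms, the question is:

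<p align="center"><i>If the signal is ergodic and every local functional has a link function, must the filter be stable?</i></p>

<p align="center"><i>It need not be, even for binary nearest-neighbour dynamics on the line.</i></p>

**Related work.** Blackwell's example [3] gives an unstable filter with noiseless observations. Nondegenerate observations exclude this for uniformly ergodic signals [4] and for many infinite-dimensional signals [5], but nondegeneracy forces the observations to be effectively finite-dimensional. Stability through observability is developed in [6]. For translation-invariant lattice models, [2] proves stability of a modified filter, and of the usual filter in continuous time. Related boundary-irrelevance results on amenable graphs appear in [10, 11]. We know of no earlier proof of, or counterexample to, the conjecture as stated. Predictive states, undercompleteness and link functions, as used in [1], come from [7], [8] and [9].

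Several ingredients are adapted from other fields:

- Masking by cosets is from [12].
- Refreshing masks, recursive protection against probing, and the reduction of noise to probing are from [13, 14, 15].
- Hierarchical simulation at constant rate follows [16, 17, 18].
- Our chain of public records is a classical form of entanglement swapping [19].
- Lemma 3 is a version of the folding lemma for continued fractions [20].

Everything we need is proved below. The contributions are:

- a criterion for instability, extended to the predictive state by tensor link functions;
- an ergodic realization of cellular programs by binary nearest-neighbour dynamics;
- a program that hides information from the observer over unbounded distances;
- a counterexample to the conjecture, which also applies to the predictive state.

## 2 Preliminaries

### 2.1 Notation

Bits lie in $\mathbb F_2$ and are identified with signs by $x\mapsto(-1)^x$. A *coin* is an independent uniform bit. The spin at time $k$ and site $v$ is $X_k^v$. The *stream* at site $v$ is the sequence $i\mapsto X^v_{i+v}$, so a site that copies its left neighbour reproduces that neighbour's stream.

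A variable is *local* if it depends on finitely many spins. We write $\operatorname{err}(F\mid Z)$ for the least error probability in predicting a bit $F$ from $Z$.

### 2.2 Lattice Systems and Predictive States

A *nearest-neighbour signal* is a Markov chain on $\{-1,1\}^{\mathbb Z}$ with kernel

$$P(x,dz)=\prod_{v\in\mathbb Z}P^v(x^{v-1},x^v,x^{v+1};dz^v).$$

As in [2, Section 2], the rule $P^v$ may depend on $v$, the chain must have a unique invariant measure $\mu$, and we work under the stationary law. The observations are $Y_k^v=X_k^v\xi_k^v$. The signs $\xi^v_k$ are i.i.d., independent of $X$, and equal $-1$ with probability $p\in(0,1/2)$. Put $\theta=1-2p$.

**Stability.** The signal is *stable* if $\mathbb P(X_k\in A\mid X_0)\to\mu(A)$ in $L^1$ for every measurable $A$. The filter is *stable* if, for every measurable $A$,

$$\mathbb P(X_k\in A\mid X_0,Y_{1:k})-\mathbb P(X_k\in A\mid Y_{1:k})\to0\quad\text{in }L^1 .$$

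**Test probability.** A *test* is an event $\{Y_V=y\}$, where $V$ is a finite set of space-time points after time $0$. The predictive state is *stable* if, for every test, as $N\to\infty$,

$$\mathbb P(Y_V=y\mid X_{-N},Y_{-N+1:0})-\mathbb P(Y_V=y\mid Y_{-N+1:0})\to0\quad\text{in }L^1. \tag{1}$$

Given the entire past, the probability of a test depends on finitely many coordinates of $X_0$. Hence filter stability implies (1).

### 2.3 The Conjecture

**Conjecture** [2, Conjecture 4.1]. *In the model of Section 2.2, if the signal is stable, then the filter is stable.*

## 3 Tensor Link Functions

### 3.1 Link Functions in Observation Space

The function $g_x(y)=\frac12(1+xy/\theta)$ satisfies $\mathbb E[g_x(Y^v_k)\mid X]=\mathbf 1\{X_k^v=x\}$. Let $V$ be finite, and let $\mathcal H$ be generated by spins and by observations outside $V$. Taking tensor products gives

$$\mathbb P(X_V=x\mid\mathcal H)=\Big\langle\bigotimes_{z\in V}g_{x_z},\ \mathbb P(Y_V=\cdot\mid\mathcal H)\Big\rangle. \tag{2}$$

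Call a set of space-time points *receding* if it has only finitely many points after any given time.

**Lemma 1. (A stable predictive state makes the remote past useless)** *If (1) holds, then for every local bit $F$ and every receding set $U$,*

$$\operatorname{err}(F\mid Y)\le\liminf_{N\to\infty}\operatorname{err}(F\mid X_{\le-N},Y_U).$$

*Proof.* Choose $m$ so that $F$ depends only on times after $-m$. Let $V$ consist of the coordinates of $F$ and the points of $U$ after time $-m$. Put $O=Y_{U\cap V}$. For $N>m$ let

$$\mathcal F_N=\sigma(X_{\le-N},Y_{\le-m}),\qquad \mathcal G_N=\sigma(Y_{-N+1:-m}).$$

By the Markov property, stationarity and (1), the conditional laws of $Y_V$ given $\mathcal F_N$ and $\mathcal G_N$ differ by $o(1)$ in $L^1$. By (2), so do the conditional laws of $X_V$, and therefore those of $(F,O)$. Since

$$\operatorname{err}(F\mid\mathcal H,O)=\mathbb E\sum_o\min_f\mathbb P(F=f,O=o\mid\mathcal H),$$

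we obtain

$$\operatorname{err}(F\mid Y)\le\operatorname{err}(F\mid\mathcal G_N,O)=\operatorname{err}(F\mid\mathcal F_N,O)+o(1)\le\operatorname{err}(F\mid X_{\le-N},Y_U)+o(1).\qquad\square$$

### 3.2 Link Functions over $\mathbb F_2$

Let $K=2^r$, and identify the *addresses* $0,\dots,K-1$ with $\mathbb F_2^r$ by binary expansion. A *row* is a function from addresses to bits. A *mask* is a row given by a polynomial of degree at most three. A *pivot* is an address of Hamming weight at most three.

**Lemma 2. (Interpolation)** *Exactly one mask takes prescribed values on the pivots. At least one mask takes prescribed values on any four addresses.*

*Proof.* The monomials of degree at most three, evaluated at the pivots, form a unitriangular matrix. For the second claim, a product of three affine functions can equal $1$ at one address and $0$ at three others. $\square$

For a row $w$, let $\bar w$ be the mask that agrees with $w$ on the pivots, and define

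$$\lambda_i(w)=w_i+\bar w_i .$$

If a row $d$ vanishes on the pivots, an *encoding* of $d$ is $d$ plus any mask. Every encoding $w$ of $d$ satisfies $\lambda_i(w)=d_i$.

**Remark.** Adding a random mask is an observation operator with a left inverse, and the $\lambda_i$ are its link functions. The whole row determines $d$, while any four entries carry no information about it. We will compose unboundedly many such operators.

## 4 Cell Programs and Their Simulation

This section answers two questions:

**(a)** Which computations can an ergodic binary nearest-neighbour signal perform?

**(b)** How can such a computation keep data hidden at constant density?

### 4.1 Programs on the Lattice

Consider cells indexed by $\mathbb Z$, each holding the same finite number of bits. A *step* does the following.

1. It draws a fixed number of coins in every cell.
2. If it is a *count*, it replaces a designated bit $c$ by a *running sum*, that is, one of the two solutions of $c'_n=c'_{n-1}+c_n$.
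3. It replaces the content of each cell by a fixed function of the contents and coins within distance two.

A *program* is an infinite sequence of steps from a finite set, started from the zero configuration. It is *admissible* if, for each $h\ge0$, the input of its $(h+1)$-st count does not depend on the coins and has exactly one $1$ in every $2^h$ consecutive cells.

**Proposition 1. (Realization of programs)** *For every admissible program there are a nearest-neighbour signal, integers $L\ge8$ and $q\ge L^2$, and sites $0\le v_0<v_1<\cdots$ with $v_t-v_{t-1}\le13q$, such that the following hold.*

1. *The signal has a unique invariant measure, converges weakly to it from every initial state, and is stable.*
2. *Under the stationary law there are packet starts $\cdots<a_0\le0<a_1<\cdots$ with increments $q$ or $q+1$. The stream at each $v_t$ vanishes outside the packets $[a_n,a_n+L)$. It equals $1$ at the markers $a_n+8h$, $0\le h<L/8$. At fixed offsets in packet $n+3t$, it displays the content of cell $n$ after step $t$.*
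3. *Call the streams at sites $\le v_0$, together with all running sums, the frame. The choices of running sums are independent fair bits. The program's coins are independent of the frame, and together with the frame they determine $X$.*
4. *For a fixed frame, changing the coins affects the streams at sites in $(v_{t-1},v_t]$ only within ten packets of a cell whose content before step $t$, or whose coins at step $t$, have changed.*

The proof is in Appendix A. It is essential that the constants $3$ and $13$ do not depend on the size of a cell.

### 4.2 A Hierarchy of Machines

For $j\ge1$ put $r_j=j+20$ and $K_j=2^{r_j}$. A cell of the *level-$j$ machine*, $j\ge0$, holds:

- **public bits:** an address $\iota$ of $r_{j+1}$ bits, a storage bit $b$ and a mail bit $c$;
- **private bits:** $m_j$ data bits and a mail bit $z$.

A *guard* $\Gamma$ is a conjunction of literals in the public bits of a cell. The following instructions are executed in all cells at once:

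- idle;
- if $\Gamma$, set a given public bit to a given constant;
- if $\Gamma$, do $x\leftarrow x+z$, for a given data bit $x$;
- if $\Gamma$, do $z\leftarrow z+x$, for a given data bit $x$;
- $z\leftarrow0$, or $z\leftarrow$ coin;
- shift $z$, or shift $c$, by one cell in a given direction;
- count on $c$.

Public bits never depend on private bits or coins. For fixed public bits, the private bits evolve linearly.

A level-$j$ cell is represented by a *block* of level-$(j-1)$ cells with addresses $0,\dots,K_j-1$. Its $r_{j+1}+2$ public bits are stored in the bits $b$ at the first addresses. Each lower data bit forms a row across the block, and one row $u$ is *reserved*. The upper mail bit is $\lambda_{K_j-1}(u)$. The upper data bits are the $\lambda_i(x)$, for rows $x\ne u$ and non-pivot addresses $i$. This defines $m_j$ from $m_{j-1}$.

Take $m_0=3$. At level $0$ reserve the third data bit. At every later level reserve a descendant of the second data bit, of which there are always at least two. No descendant of the first data bit is ever reserved. Put

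$$T_j=20m_{j-1}K_j^2,\qquad \beta_j=K_1\cdots K_j,\qquad \tau_j=T_1\cdots T_j .$$

Then $\beta_j$ divides $\tau_j$, and $\tau_j\ge2^{j^2}$. Both $\log\beta_j$ and $\log T_j$ are $O(j^2)$.

An *encoding* of an upper private state is a lower private state with $z=0$ whose rows encode the corresponding upper bits. Row $u$ encodes the row with the upper mail at address $K_j-1$ and zeros elsewhere.

A *location* is a pair consisting of a cell and an executed instruction. A run is *silent* at a location if the cell's private bits vanish just before and just after the instruction.

**Proposition 2. (Simulation and lifting)** *Every level-$j$ instruction can be simulated by exactly $T_j$ level-$(j-1)$ instructions that preserve the lower addresses. A count is simulated with one count, whose input is the upper input placed at one address. No other instruction uses a count.*

*Moreover, let $\mathcal L$ be a set of locations in this simulation, and call a block bad if it contains at least two of them. Suppose that:*

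- *the upper instruction maps the private state $\sigma$ to $\sigma'$ for some coins;*
- *$e,e'$ are encodings of $\sigma,\sigma'$ that vanish on the bad blocks and at the cells of $\mathcal L$.*

*Then some run of the simulation leads from $e$ to $e'$ and is silent on $\mathcal L$.*

The proof is in Appendix B. A level-$j$ instruction thus takes $\tau_j$ level-$0$ instructions.

A level-$0$ cell $\nu$ has *digits* $i_1,\dots,i_j$, where $i_l$ is the address of the level-$(l-1)$ cell containing it. Its level-$j$ *payload* is the tensor link function

$$\Lambda^j_\nu=\lambda_{i_1}\otimes\cdots\otimes\lambda_{i_j},$$

applied to the first data bits of the $\beta_j$ cells that form its level-$j$ cell. If no digit is a pivot, the payload is a level-$j$ data bit. Otherwise it is zero.

## 5 Main Construction and Theorems

### 5.1 The Program

Each cell holds 35 *tracks* $A^0,\dots,A^{17},B^1,\dots,B^{17}$, each a cell of the level-$0$ machine, and 17 *record* bits $R^1,\dots,R^{17}$. The program first fills the data bits of $A^0$ with coins. It then runs through zones $j=0,1,2,\dots$. Zone $j$ consists of $N_j=jT_{j+1}$ stages followed by one upgrade.

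**A stage in zone $j$.**

- For $1\le l\le17$, give $A^l$ the public bits of $A^0$, coins as data bits, and $z=0$. Copy $A^l$ to $B^l$.
- On every track run one level-$j$ idle instruction, with independent coins. After each of its $\tau_j$ level-$0$ instructions, shift every track $B^l$, including its public bits, one cell to the right.
- Set $R^l$ to the sum of the first data bits of $A^{l-1}$ and $B^l$. Copy $A^{17}$ to $A^0$ and clear the other tracks.

**The upgrade in zone $j$.** Run the following level-$j$ instructions on $A^0$. There are at most $T_{j+1}$ of them.

- For $h=0,\dots,r_{j+1}-1$, set $c$ to the indicator that all address bits below $h$ vanish, count, and copy $c$ to address bit $h$. The addresses now increase cyclically.
- Set $z\leftarrow0$. Clear every data bit $x$ at every pivot, using the guarded instructions $z\leftarrow z+x$ and $x\leftarrow x+z$, followed by $z\leftarrow0$.

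Each level-$0$ instruction is one step. The operations at the start and end of a stage, and the initial filling, are merged into the adjacent step. Only finitely many different steps occur.

Number the stages $s=1,2,\dots$, and let $j(s)$ be the zone of stage $s$. Put

$$\nu_1=0,\qquad \nu_{s+1}=\nu_s-17\tau_{j(s)} .$$

Let $S_s=\Lambda^{j(s)}_{\nu_s}(A^0)$, evaluated at the start of stage $s$. An idle instruction preserves payloads, and a shift by $\tau_j$ preserves the first $j$ digits. So at the end of a stage in zone $j$,

$$\Lambda^j_\nu(R^l)=\Lambda^j_\nu(A^{l-1})+\Lambda^j_{\nu-\tau_j}(A^l).$$

Summing over $l$ gives

$$S_s+S_{s+1}=\sum_{l=1}^{17}\Lambda^j_{\nu_s-(l-1)\tau_j}(R^l). \tag{3}$$

This also holds across an upgrade, because the pivots are cleared, unless the new digit of $\nu_{s+1}$ is a pivot. Let $\Pi_j$ be the event that the $j$-th digit of the tracked cell $\nu_s$ is a pivot when it is created. That digit is uniform, so

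$$\sum_{j\ge1}\mathbb P(\Pi_j)\le\sum_{r\ge21}r^32^{-r}<\tfrac18. \tag{4}$$

**Remark.** The signal flows to the right, but the tracked cell moves left by 17 cells per step. Since $17>3+13$, the chain of identities (3) runs backwards in time.

### 5.2 Error Bounds and Instability

**Theorem 1. (Ergodicity of the signal)** *The program is admissible. Its realization is a stable nearest-neighbour signal that converges to a unique invariant measure from every initial state.*

*Proof.* The count that creates address bit $h$ in zone $j$ is preceded by $r_1+\dots+r_j+h$ counts. Its input has one $1$ in every $2^h$ level-$j$ cells. By Proposition 2, the level-$0$ input has one $1$ in every $2^h\beta_j=2^{r_1+\dots+r_j+h}$ cells. Apply Proposition 1. $\square$

**Theorem 2. (The observations do not reveal the payload)** *There is $p_0<1/2$ such that $\operatorname{err}(S_s\mid Y)\ge3/8$ for every $s$ and every $p\in(p_0,1/2)$.*

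**Theorem 3. (The remote past does)** *For every $p\in(0,1/2)$ there are a stage $s$ and a receding set $U$ such that $\operatorname{err}(S_s\mid X_{\le-N},Y_U)\le1/8$ for all $N$.*

Both are proved in Appendix C.

**Theorem 4. (The conjecture is false)** *There are a binary nearest-neighbour signal on $\mathbb Z$ and a number $p_0<1/2$ with the following properties. The signal is stable and converges to a unique invariant measure from every initial state. For every $p\in(p_0,1/2)$, neither its predictive state nor its filter is stable.*

*Proof.* Take the signal of Theorem 1. Each $S_s$ is local, by part 2 of Proposition 1. If (1) held, Lemma 1 and Theorems 2 and 3 would give $3/8\le1/8$. So (1) fails, and the filter is not stable either. $\square$

## 6 Conclusion

Symmetries of the observations are not the only obstruction to filter stability on a lattice. In our example the signal is ergodic and every local functional has a link function. Nevertheless, the initial condition permanently changes the predicted probability of a finite test.

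The construction uses site-dependent rules, most of them deterministic, as the conjecture allows. Its threshold $p_0$ is extremely close to $1/2$. We make no claim about translation-invariant models or models with strictly positive transition probabilities. The latter would seem to require error correction as well as masking.

## Appendix A. Proof of Proposition 1

Negative sites always take the value $0$. Sections A.1–A.5 construct the other rules and describe their intended trajectories, which we call *regular*. Section A.6 shows that every trajectory becomes regular.

### A.1 Sweeps

**Lemma 3. (Delay lines)** *For each $n\ge1$ there is a nilpotent tridiagonal $n\times n$ matrix $D_n$ over $\mathbb F_2$, with ones next to the diagonal, such that every solution of $x_{k+1}=D_nx_k+y_k\mathbf e_1$ satisfies, after $n$ steps,*

$$x_k^n=y_{k-n},\qquad x_k^1=\sum_{j\ge0:\,2^j\le n}y_{k-\lfloor n/2^j\rfloor}.$$

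*Proof.* For any such matrix, $(D_n^j)_{n1}$ equals $1$ if $j=n-1$ and $0$ otherwise. This gives the first identity.

Take $D_1=(0)$. If $D_n$ has diagonal $(d_1,\dots,d_n)$, give $D_{2n+1}$ and $D_{2n}$ the respective diagonals

$$(d_1,\dots,d_n,0,d_n,\dots,d_1),\qquad(d_1,\dots,d_{n-1},d_n+1,d_n+1,d_{n-1},\dots,d_1).$$

For $N\in\{2n,2n+1\}$, the folded vector $(x^v+x^{N+1-v})_{v\le n}$ obeys the recursion for $D_n$. The kernel of folding consists of the palindromes. On these, the central coordinate, if there is one, vanishes after one step, and the first half then evolves by $D_n$. Hence $D_N$ is nilpotent. Finally, $x^1_k$ is the first folded coordinate plus $x_k^N=y_{k-N}$, which proves the second identity by induction. $\square$

For $\ell\ge2$ let

$$H(\ell)=\{\ell,\lceil\ell/2\rceil,\lceil\ell/4\rceil,\dots,2\},\qquad E_i^\ell=\sum_{h\in H(\ell)}y_{i-h}.$$

Consider one site followed by a delay line of $\ell-1$ sites. When it computes entry $y_i$ of its stream, it sees entry $u_i$ of the stream on its left, its own value $y_{i-1}$, and $E^\ell_i$ on its right. The last site of the line has stream $y$ and ignores its right neighbour. Thus $\ell$ sites implement any *sweep*

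$$y_i=f(u_i,y_{i-1},E^\ell_i,\text{coin}),$$

and sweeps can be composed. We write $W(\ell;\epsilon,\alpha)$ for the sweep

$$y_i=\begin{cases}\alpha(u_i)&\text{if }y_{i-1}=1\text{ and }E_i^\ell=\epsilon,\\ u_i&\text{otherwise.}\end{cases}$$

The action $\alpha$ is negation, a constant, or multiplication by a coin.

### A.2 The Clock

Let $L$ be a power of two and $q=2^R\ge L^2$. Both are fixed in A.5. Site $0$ is the *source*: it outputs $1$ after a $0$, and a coin after a $1$. The spacings between its ones are $1$ or $2$.

**Thinning.** Let $\Theta_0$ be the sweep $y_i=u_i(1+y_{i-1})$. For $a\ge1$ let $\Theta_a$ be $y_i=u_i(1+E_i^{2^a})$. Suppose the input consists of bursts of ones with spacing $2^a$, separated by at least $2^a$ zeros. Then $\Theta_a$ keeps the odd-numbered ones of each burst.

**Division.** Suppose all spacings lie in $[2^a,2^{a+1}]$. The *toggle* $y_i=u_i+y_{i-1}$ produces alternating runs of ones and zeros with these lengths. The sweeps $\Theta_0,\dots,\Theta_a$ reduce each run of ones to its first entry. This *divider* keeps alternate ones of its input, so the new spacings lie in $[2^{a+1},2^{a+2}]$.

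Apply $R+1$ dividers to the source and complement the result. The zeros of this stream are at least $2q$ apart. Apply $R$ further dividers. Each resulting spacing is a sum of $q$ spacings of the complemented stream, at most one of which is $2$. The surviving ones are the packet starts, and

$$a_n-a_{n-1}=q+\delta_n,\qquad\delta_n\in\{0,1\}.$$

**Markers.** The sweep $W(2^a;\,a-1\bmod2,\,1)$ extends an isolated run of $2^{a-1}$ ones to length $2^a$. Indeed, $E_i^{2^a}$ has the parity of $a-1$ at offsets $2^{a-1}\le i<2^a$, and the parity of $a$ at offset $2^a$. Extend each packet start to a run of length $L$, and apply $\Theta_0,\Theta_1,\Theta_2$. This leaves exactly the markers. The last site used so far is $v_0$.

### A.3 Computing Inside a Packet

Let $M=L/8$. A packet holds a bit $x_h$ at offset $8h+1$, directly after a marker, for $0\le h<M$. Primes denote outputs, and bits with negative index are zero. From the definition of $W$:

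- $W(2;0,\mathrm{not})$ gives $x_h'=x_h+1$.
- $W(8;0,\mathrm{not})$ gives $x_h'=x_h+1+x'_{h-1}$.
- $W(2^{a+3};1,0)$ gives $x_h'=x_h\big(1+\sum_{b=0}^ax'_{h-2^b}\big)$.

Markers follow zeros and are unchanged. Offset $8h+2$ remains zero, because there $E=1$ in the first two sweeps, and the third sweep creates no ones.

View $x$ as an element of $\mathbb F_2[Z]/(Z^M)$. The first two sweeps generate addition of $(1+Z)^{-1}$ and multiplication by $(1+Z)^{-1}$. The latter has finite order, so its inverse is also available. By conjugation we can add any power of $1+Z$, and these powers span the ring. **We can therefore flip any single bit.**

Call the bits $\eta_n=x_{4n}$ *slots*, and suppose all other bits vanish. For $n\ge1$, flip $x_{4n-1}$, apply $W(8;1,0)$, and flip $x_{4n-1}$ back. This clears slot $n$ and changes nothing else. With the coin action in place of $0$, it multiplies slot $n$ by a coin. **We can therefore write a constant or a coin into any slot $n\ge1$.**

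Let $C_n$ be the operation that multiplies by $1+Z^4$, clears slot $n+1$, and divides by $1+Z^4$. It adds $\eta_n+\eta_{n+1}$ to every slot after $n$.

Call slot $4\pi$ *place* $\pi$, and suppose only places are nonzero. For $\pi<\pi'$, apply $C_{4\pi}$, clear slot $4\pi'+1$, apply $C_{4\pi'+1}$, and clear all slots that are not places. This adds place $\pi$ to every place in $(\pi,\pi']$. Repeating with $\pi'-1$ if that exceeds $\pi$, **we can add any place to any later place.**

*Registers* will be certain places whose indices are positive multiples of six. No two are separated by a power of two. All other places are zero unless stated otherwise. Copy an earlier register to place $\pi-1$, apply $W(128;1,0)$, and clear place $\pi-1$. This multiplies register $\pi$ by the complement of the earlier register.

Hence any Boolean circuit with coins can be evaluated, provided its registers are arranged in topological order. We call the sweeps used for this *short*. Their number and lengths do not depend on $q$.

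### A.4 Operations Between Packets

For $0<\Delta<L$, a *long* sweep is $W(q-\Delta;1,0)$. The elements of $H(q-\Delta)$ are $2^{R-j}-\lfloor\Delta/2^j\rfloor$ for $0\le j<R$.

- Those with $2^j\ge L$ are the powers $2,4,\dots,q/L$.
- Those with $1<2^j<L$ lie in $[L,q/2]$, so from inside a packet they point into the preceding gap.

Thus at offset $i$ of packet $n$, the value $E$ is the sum of the outputs at offsets $i-2,i-4,i-8,\dots$ of that packet and the output at offset $i+\Delta+\delta_n$ of packet $n-1$.

**Transfer.** Put *input* registers in the first quarter of the packet, matching *output* registers $3L/4$ positions later, and all other registers in the middle half. Let $o$ be the value of an output register in packet $n-1$. Set the input registers to $1$ and apply a long sweep with one of the following values of $\Delta$. Only input registers change, and the one matching $o$ becomes:

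| | $\delta_n=0$ | $\delta_n=1$ |
|---|---|---|
| $\Delta=3L/4$ | $1+o$ | $1$ |
| $\Delta=3L/4-1$ | $0$ | $1+o$ |

The two results add up to $1+o+\delta_n$. An extra output register with value $1$ yields $\delta_n$ from the first sweep. So two long sweeps, together with short ones, transfer any number of bits to the next packet.

**Count.** Let $c_n$ be a register of packet $n$. Obtain $\delta_n$ by one long sweep. Choose an odd $\pi$ after that register, with no register in $[\pi-1,\pi+35]$. Name five places

$$B=\pi,\quad G=\pi+10,\quad J=\pi+26,\quad I=\pi+32,\quad O=\pi+34 .$$

Load $B$ with $c_n+\delta_n$, and load the other four with $1$. Among these places and the registers, the only pairs separated by a power of two are $(B,I)$, $(G,J)$, $(J,O)$ and $(I,O)$. Only the last pair is at distance two.

Apply $W(3;1,1)$. It writes a copy $w_h=x_h$ at offset $8h+2$ and changes nothing else. Next apply the long sweep with $\Delta=256$, which is two places. At each place it gives

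$$x'=x(1+f),\qquad w'=w\big(1+x'(1+g)\big).$$

Here $f$ and $g$ are the sums of $x'$ and $w'$, respectively, over earlier places at power-of-two distances. Among the occupied places, only $I$ receives an additional term from the previous packet. For $f$, this term is

$$\kappa_n=\begin{cases}x'_O(n-1)&\text{if }\delta_n=0,\\ w'_O(n-1)&\text{if }\delta_n=1.\end{cases}$$

The registers, $B$ and $G$ therefore keep their values and have $w'=0$. At $J$ we get $(x',w')=(0,1)$. At $I$ we get $x'_I=1+c_n+\delta_n+\kappa_n$, and $w'_I=1$ whenever $x'_I=0$. Finally,

$$x'_O=1+x'_I,\qquad w'_O=1+x'_Ow'_I=1+x'_O. \tag{5}$$

Applying (5) in packet $n-1$ gives $\kappa_n=x'_O(n-1)+\delta_n$. Hence

$$x'_O(n)=x'_O(n-1)+c_n .$$

The sweep $\Theta_1$ now erases exactly the bits $w_h$. Copy $O$ to a later register and clear the five places. Either running sum gives a regular trajectory.

### A.5 One Program Step

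In the middle half of the packet arrange, in this order, the cell content, the five counting places, five banks of registers, and scratch registers. Choose $L$ large enough for the finitely many kinds of step. A step is performed as follows.

1. Fill bank $0$ with the cell content and fresh coins. If the step is a count, substitute the running sum.
2. Use four transfers to fill bank $h$ of packet $n$ with bank $0$ of packet $n-h$, for $1\le h\le4$.
3. Evaluate the step's function into the output registers.
4. Transfer the result to the cell content of the next packet, and clear the other registers.

Each cell advances by three packets. At most twelve long sweeps are used, each with at most $q$ sites. Choose $q\ge L^2$ so large that all other sweeps of a step together use at most $q$ sites. Then $v_t-v_{t-1}\le13q$, and part 2 holds for regular trajectories.

For a fixed frame, each stream entry in a step depends only on the contents and coins of the current packet and at most seven preceding ones. This includes the sites of the delay lines, and proves part 4.

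### A.6 Ergodicity

The sites $0,\dots,v_t$ form a finite Markov chain. We first show that, from any initial state, its trajectory agrees with a regular one after a deterministic time. We use induction along the sweeps. Delay lines forget their initial state by Lemma 3. Suppose that the input of a sweep has become regular.

- Complementation has no memory, and both solutions of a toggle are regular.
- Thinning and the short clearing and coin sweeps satisfy $y_i\le u_i$. The recurring zero stretches of the input therefore reset their memory.
- Every sweep $W(\ell;\epsilon,\alpha)$ used with negation or the constant $1$ has $\epsilon\not\equiv|H(\ell)|\pmod2$. In a gap of the input it cannot output $\ell+1$ consecutive ones, and after a zero it outputs only zeros. Gaps have length at least $q-L>2\ell$, so its memory is also reset.
- A long sweep satisfies $y_i\le u_i$. In the second full packet, the output registers of a transfer are correct, and (5) holds for a count. From the third packet on, the output is regular.

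Given all coins, a regular trajectory is specified by one binary choice for each toggle and each count. The choices for the first $R+1$ toggles amount to a cyclic labelling of the source's ones by $\mathbb Z/2q\mathbb Z$, in which label $0$ survives.

Suppose there are $h$ counts up to step $t$. By admissibility, translation by $2^g$ cells fixes the first $g$ running sums and complements the next one. So their $2^h$ choices are translates of one another. Together with the remaining $R$ toggles, they amount to a cyclic labelling of the ones of the complemented stream by $\mathbb Z/2^hq\mathbb Z$.

The source bit and the two current labels form a finite Markov chain $Q$. Over a sufficiently long fixed time, the source can end with a $1$ and emit a number of ones in any residue class modulo $2^{h+1}q^2$. This number determines the first label. It also determines the number of survivors modulo $2^hq$, and hence the second label. All pairs of labels occur, so $Q$ has a unique closed class and that class is aperiodic.

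In a regular trajectory, the state of the sites $0,\dots,v_t$ is a fixed function of a bounded window of $Q$ and of the other coins. Its law therefore converges to a limit that does not depend on the initial state. These limits are consistent in $t$ and define the unique invariant measure. Stability follows for cylinder sets, and then for all measurable sets by $L^1$ approximation. This proves part 1.

Stationary trajectories are almost surely regular, which gives part 2. Given the source, the labels evolve by bijections. Their stationary law is therefore uniform and independent of all coins, which gives part 3. $\square$

## Appendix B. Proof of Proposition 2

Write $K=K_j$ and $m=m_{j-1}$. "At $h$" means under the guard $\iota=h$. Each upper instruction is simulated by two refreshes, a gate, and two more refreshes.

### B.1 The Simulation

**Refresh.** For each row $x$ and each monomial $\phi$ of degree at most three, do the following. Draw $z\leftarrow$ coin, and carry the value at address $0$ across the block by $K-1$ shifts. When it is at an address $h$ with $\phi(h)=1$, execute $x\leftarrow x+z$ at $h$. End with $z\leftarrow0$.

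A refresh uses at most $3mK^2$ instructions and adds a mask to each row. Any desired masks can be obtained with coins that vanish away from address $0$.

**Guards.** Set $c\leftarrow1$ and carry the value at address $0$ past the stored upper public bits. Clear it whenever a literal of the upper guard fails. Then shift it to the address where it is needed.

**Gates.** The idle gate is empty. The others are as follows.

- *Public assignment.* Evaluate the guard and assign the appropriate bit $b$.
- *Public shift or count.* Let $h$ be the address storing the upper public mail. Put $c=b$ at $h$ and $c=0$ elsewhere. Shift $K$ times, or count. Copy $c$ to $b$ at $h$.
- *Clearing or drawing the upper private mail.* Clear row $u$ by $z\leftarrow z+u$, $u\leftarrow u+z$, $z\leftarrow0$. For a draw, continue with $z\leftarrow$ coin, $u\leftarrow u+z$, $z\leftarrow0$.
- *Guarded addition of $\lambda_{i'}(y)$ to $\lambda_i(x)$.* Exactly one of the rows $x,y$ is $u$, so they are distinct. Bring the guard to address $i$. Write $\lambda_{i'}(y)=\sum_{h'\in J}y_{h'}$, and make one *trip* for each $h'\in J$. A trip loads $y_{h'}$ into $z$, shifts it to $i$, adds it to $x_i$ if the guard holds, and clears $z$.
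- *Private shift.* Make one trip for each address $h'$. A trip loads $u_{h'}$ into $z$, clears $u_{h'}$ by adding $z$, shifts $z$ by $K$ cells, adds it to $u$ at $h'$, and clears $z$.

Each gate has the required effect on the upper bits and uses fewer than $8mK^2$ instructions. Pad it with idle instructions to reach the total $T_j$.

### B.2 Lifting

If a block contains exactly one point of $\mathcal L$, call that point its *leak*, and denote its address by $h$. We first find a run of the gate, from an encoding $\eta$ of $\sigma$ to an encoding $\eta'$ of $\sigma'$, with three properties:

- it vanishes on bad blocks;
- it is silent at leaks that occur during the gate;
- $\eta$ vanishes at $h$ if the leak precedes the gate, and $\eta'$ vanishes at $h$ if the leak follows it.

*Idle, public, clearing and drawing gates.* Take $\eta=e$. For a draw, use row $u$ of $e'$ as the coins. The private operations act cell by cell, so cell $h$ and all bad blocks stay zero.

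*Additions.* Nonzero mail stays inside its block. Use zero on bad blocks, and take the rows other than $x,y$ from $e$. Choose the mask of $y$ so that $y_h=0$. If the leak occurs during trip $h'$, also require $y_{h'}=0$. Then the mail vanishes at the leak, and $x_h$ does not change there. Finally, choose the mask of $x$ so that $x_h=0$ at that moment, or at the appropriate end of the gate. Lemma 2 permits both choices.

*Private shifts.* Take the rows other than $u$ from $e$. At any moment, cell $h$ holds at most one resting entry of a row $u$. During the trip that contains its leak, it can also see the entry in transit. So it suffices that two specified entries vanish in each of the block's outgoing and incoming rows.

Each row visits two blocks, so it must vanish on at most four addresses. Lemma 2 permits this. Use the zero row whenever the upper mail is zero. This covers the rows entering and leaving bad blocks.

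*The refreshes.* It remains to join $e$ to $\eta$, and $\eta'$ to $e'$. In each block, at least one refresh of a pair contains no leak. Add the required masks in that refresh, and use zero coins in the other. During the other refresh the state is constant and equals one of the two endpoints. If the pair contains the leak, both endpoints vanish at $h$. On bad blocks use zero coins throughout. $\square$

## Appendix C. Main Proofs

### C.1 Proof of Theorem 2

We condition on the frame. With probability at least $3/4$, we will find a set of coins whose flipping changes every $S_s$ and leaves $Y$ unchanged.

**Unfolding.** We list the executed instructions in a new order. For stage $s$ in zone $j$, list the 35 level-$j$ idle instructions in the order

$$A^0,\ B^1,\ A^1,\ \dots,\ B^{17},\ A^{17},$$

and mark those on the tracks $B^l$ as *reversed*. After the stages of a zone, list its upgrade in the usual order.

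Renumber the cells of each track. On $A^l$, the origin is cell $\nu_s-l\tau_j$. On $B^l$, the origin starts at that cell and moves with the track. During an upgrade, the origin is the next tracked cell $\nu_s$. Origins then agree at every junction of the list. Blocks at levels up to $j$ stay aligned, because $\beta_j$ divides $\tau_j$.

Expand instructions by their simulations, a reversed instruction into the reversed list. For each $j$, this gives a list of level-$j$ instructions beginning with zone $j$.

A *ghost of level $j$* assigns a private state to the start of this list and to each junction. The two states adjacent to an instruction must be related by that instruction for some coins, in the opposite order if the instruction is reversed.

**Leaks.** We may realize the noise by *exposing* each space-time point independently with probability $\theta$. At an exposed point $Y=X$, and elsewhere $Y$ is an independent fair sign.

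Consider a level-$0$ location in step $t$. Its *shadow* consists of the space-time points with site in $(v_{t-1},v_t]$ and stream index within ten packets of its cell. There are constants $C_1,C_2$ such that each shadow has at most $C_1$ points and each point lies in at most $C_2$ shadows.

Write the exposure indicator of each point as a product of $C_2$ independent Bernoulli variables with mean $\theta^{1/C_2}$. Assign different factors to the different locations whose shadows contain the point. A location *leaks* if one of its factors equals $1$. Locations then leak independently, each with probability at most

$$\rho_0=C_1\theta^{1/C_2}.$$

The shadow of a location that does not leak contains no exposed point.

For $j\ge1$, a level-$j$ location leaks if at least two of the $K_jT_j$ lower locations that simulate it leak. These sets of lower locations are disjoint. So level-$j$ leaks are independent, and each has probability at most

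$$\rho_j=(K_jT_j\rho_{j-1})^2\le(C_3\rho_0)^{2^j},\qquad \log C_3=\sum_{l\ge1}2^{1-l}\log(K_lT_l)<\infty .$$

Let $\mathcal E$ be the event that no $\Pi_j$ occurs and that, for every $j\ge0$:

1. no level-$j$ location in zone $j$ at the cell containing the origin leaks;
2. in the block containing the origin, no level-$j$ location leaks during the first level-$(j+1)$ instruction.

By (4),

$$\mathbb P(\mathcal E^c)\le\frac18+\sum_{j\ge0}\big(35N_j+T_{j+1}+K_{j+1}T_{j+1}\big)(C_3\rho_0)^{2^j}.$$

The bracket is $e^{O(j^2+1)}$. Hence there is $p_0<1/2$ with $\mathbb P(\mathcal E)\ge3/4$ for all $p\in(p_0,1/2)$.

**The ghost.** Assume $\mathcal E$. We construct ghosts $G_j$ that are silent at all level-$j$ leaks.

Throughout zone $j$, let $G_j$ have payload $1$ at the origin and all other private bits zero. Idle instructions preserve this state. So does the upgrade, because the tracked cell is not a pivot. By condition 1, $G_j$ is silent at the leaks of zone $j$.

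From zone $j+1$ on, obtain $G_j$ from $G_{j+1}$ by choosing an encoding at each junction, block by block.

- If the upper state is zero, take the zero encoding.
- Otherwise neither adjacent upper location leaks, so together they contain at most two lower leaks. By Lemma 2, choose masks that make the encoding vanish at the cells of those leaks. If there are none, choose zero masks.

Proposition 2 fills in the runs between junctions. Its hypotheses on the endpoints are symmetric, so it also applies to reversed instructions.

By condition 2, the masks at the first junction are zero. The encoding there is therefore the final state of $G_j$ in zone $j$, and the two parts fit together. Each zone involves only finitely many levels, so this defines $G_0$ everywhere.

**Conclusion.** Fold $G_0$ back onto the tracks. At a junction from $B^l$ to $A^l$, the two tracks start in the same state with $z=0$, which the coins at the start of a stage can produce. At a junction from $A^{l-1}$ to $B^l$, the tracks end in the same state, so $R^l=0$. The initial state of $G_0$ is produced by the initial filling. Thus $G_0$ is a run of the program for some coin sequence $\zeta^*$, with all records zero and all $S_s=1$.

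Fix the frame and all noise variables, with $\mathcal E$ holding. Adding $\zeta^*$ to the program's coins preserves their law. By linearity, it adds $G_0$ to the private bits, preserves the records, and flips every $S_s$.

By part 4 of Proposition 1, it changes $X$ only in shadows of locations where $G_0$ is not silent. These locations do not leak, so $Y$ is unchanged. Every predictor of $S_s$ from $Y$ therefore has conditional error $1/2$. Averaging gives

$$\operatorname{err}(S_s\mid Y)\ge\tfrac12\,\mathbb P(\mathcal E)\ge\tfrac38.\qquad\square$$

### C.2 Proof of Theorem 3

We use the receding sets

$$U_C=\{(k,v):0\le v\le26(C-k)\}.$$

By Hoeffding's inequality, the majority of $n$ observations of equal spins is wrong with probability at most $e^{-n\theta^2/2}$.

**The records recede into the past.** For a stage $s$ in zone $j$, the right side of (3) involves at most $17\beta_j$ record bits. Each is displayed at the output sites $v_t$ of $\tau_j$ consecutive steps, beginning with the step that writes it.

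For such a step $t$, at most $4\tau_j$ of the first $t$ steps lie outside the stages before $s$. Also $t\ge(j-1)\tau_j$, because of the stages of zone $j-1$. The cells concerned therefore have index at most

$$\nu_s+\beta_j\le-17(t-4\tau_j)+\tau_j=-17t+o(t).$$

They lie in packets of index at most $-14t+o(t)$. Their site $v$ and time $k$ satisfy

$$v\le v_0+13qt,\qquad k\le-14qt+13qt+o(t)=-qt+o(t).$$

For large $C$, all these displays, for all stages, lie in $U_C$. The same estimate shows that the cells determining $S_s$, with their addresses, are displayed at times tending to $-\infty$ as $s\to\infty$.

**Locating the packets.** For each stream index $i\le0$, the set $U_C$ contains the points $(i+v_t,v_t)$ with $v_t\le(C+|i|)/2$. Their number is at least

$$n_i=\frac{(C+|i|)/2-v_0}{13q}.$$

Take the majority of these observations. If $i$ is a marker or lies in a gap, all the observed spins are equal. Choose $C$ so large that $\sum_{i\le0}e^{-n_i\theta^2/2}\le1/24$.

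Except with probability $1/24$, all markers and gaps are then read correctly. The starts $a_n$, $n\le0$, are exactly the decoded ones preceded by eight zeros.

**Recovering the payload.** Choose $s$ so large that all packets used from stage $s$ on have negative index, and that

$$\sum_{j\ge j(s)}17N_j\beta_j\,e^{-\tau_j\theta^2/2}\le\frac1{24},\qquad\sum_{j>j(s)}\mathbb P(\Pi_j)\le\frac1{24}.$$

The first series converges because $\log(N_j\beta_j)=O(j^2)$ and $\tau_j\ge2^{j^2}$. Neither $s$ nor $C$ depends on $N$.

Given $N$, choose $s'>s$ so that the cells determining $S_{s'}$ are displayed before time $-N$. The predictor proceeds as follows.

1. It decodes the packet starts.
2. It reads $S_{s'}$ and the addresses of those cells from $X_{\le-N}$. By periodicity, these addresses determine every link function in (3) for the stages $s,\dots,s'-1$.
3. It reads the required records by majority.
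4. It sums (3) over these stages to obtain $S_s$.

An error requires a wrongly decoded packet start, a wrongly decoded record, or a pivot digit at a level above $j(s)$. The total probability is at most $3/24=1/8$. $\square$
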